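# The Exactly Optimal Privacy-Utility Trade-Off at Every Communication Cost via Win-Lose Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a distribution on $v$ symbols under $\epsilon$-local differential privacy when each client shares randomness with the server. Nam, Park, and Lee (2023) reached the optimal privacy-utility trade-off (PUT) with at most $\log v$ bits and proved their cost minimal among resolutions of block design schemes. They asked for the exact trade-off between privacy, utility, and communication.

We determine this trade-off for large alphabets, at every privacy level and every communication cost, with a converse that covers all schemes. With $m$ messages per client, the minimax constant is $\frac{(v-1)^2}{v}\cosh^2(\delta_m/2)/\sinh^2(\epsilon/2)$. Here $\delta_m$ is the distance from $\epsilon$ to the log-odds of the values of $m\times m$ zero-sum games with payoffs in $\{0,1\}$. The formula is a lower bound for every $v$, an equality for all multiples of a fixed integer, and tight up to a factor $1+O(v^{-2})$ otherwise.

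For almost every $\epsilon$, it follows that a limit of $b$ bits increases the loss on large alphabets by a fraction $2^{-(2+o(1))b2^b}$. We also show that, with prefix coding, an expected length of $\log(e^\epsilon+1)+7$ bits achieves the exactly optimal PUT for every $v$.

## I. Introduction

Local differential privacy (LDP) protects a client by randomizing its data before the server sees it [1]. The randomization costs accuracy, and the smallest error possible at a given privacy level is called the optimal privacy-utility trade-off (PUT). For discrete distribution estimation, the optimal PUT is achieved by subset selection (SS) [2]–[4], in which a client reports a random subset of a suitable size $k^*$. For fixed $\epsilon$, such a report takes a number of bits linear in the alphabet size $v$.

Several works shorten the report without shared randomness. Block design schemes [5] keep the optimal PUT with $\log v$ bits when a suitable symmetric design exists, and the necessity of designs was studied in [6]. The work [7] showed that about $2\log v$ bits always suffice.

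With shared randomness, the joint trade-off between privacy, utility, and communication is known up to constant factors [8]; see also [9]. Nam, Park, and Lee [10] achieved the exactly optimal PUT with $\log(v/\gcd(v,k^*))$ bits, and proved that no PUT-optimal resolution of a block design scheme is cheaper. They left open the exact joint trade-off, which contains the question of the minimum cost. Nam, Tan, and Lee [11] then solved the case of one bit. These two works are the closest to ours, and they treat the two ends of the trade-off curve. A related problem, exact simulation of bitwise randomized response at its original privacy level, was studied in [12].

In this paper, we extend the theorem of [10] from one point of the curve to the whole curve, and its converse from resolutions to all schemes. The answer, given in Theorem 4, depends only on the values of win-lose matrix games. The optimal schemes are *weighted resolutions*, in which the blocks of a resolution class carry unequal weights.

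The main difficulty is the converse. If the number of outputs is unrestricted, one can split outputs until each has only two likelihood levels [13]. This is not allowed under a communication constraint, and extreme points of the LDP polytope can have intermediate levels [14]. Our idea is to maximize over the input distribution together with the channel. At a joint maximum the intermediate levels disappear, and the input distribution and the output weights form a saddle point of a win-lose game.

We then study how the curve approaches the optimal PUT. The convergence is doubly exponential in the number of bits, and we find its exponent for almost every $\epsilon$. Finally, we show that prefix coding achieves the optimal PUT at an expected length bounded independently of $v$.

Section II states the problem, and Section III collects preliminaries. Section IV introduces weighted resolutions. Section V proves the main theorem, Section VI gives the results on reaching the optimal PUT, and Section VII concludes.

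## II. Problem Formulation

### A. Notations

We write $[1:v]=\{1,\dots,v\}$, $\Delta_v$ for the probability simplex, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_S$ for the indicator vector of $S$. The base of $\log$ is 2. A vector or matrix is *binary* if its entries lie in $\{0,1\}$. A *rounding* of a real vector with integer sum replaces each entry by its floor or ceiling and keeps the sum. A rounding always exists.

For $\epsilon>0$, put $\gamma=e^\epsilon$ and, for $t\in[0,1]$,
$$s(t)=1+(\gamma-1)t,\qquad \phi(t)=\frac{(\gamma-1)^2t(1-t)}{s(t)},\qquad \psi(t)=\frac{\phi(t)}{s(t)}.$$
Direct calculation gives, for $0<t<1$,
$$\phi''(t)=-\frac{2\gamma(\gamma-1)^2}{s(t)^3},\qquad 
\psi(t)=\frac{\sinh^2(\epsilon/2)}{\cosh^2\!\big(\tfrac12(\epsilon-\ln\tfrac{1-t}{t})\big)}. \tag{1}$$

### B. System model

We use the model of [10]. Client $i\in[1:n]$ holds $X_i\in[1:v]$, where $v\ge2$, and the $X_i$ are i.i.d. with unknown law $P\in\Delta_v$. Client $i$ and the server both know $U_i$. The $U_i$ are i.i.d. with a finitely supported law $P_U$ and are independent of the data.

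Given $U_i=u$, the client draws its message $Y_i$ from a channel $Q_u(\cdot|X_i)$ with a finite set $\mathcal Y_u$ of possible outputs. Each channel must be **$\epsilon$-LDP**, meaning that $Q_u(y|x)\le\gamma Q_u(y|x')$ for all $x,x',y$. The server computes $\hat P_n$ from the pairs $(U_i,Y_i)$. The **estimation loss** and the **communication cost** are
$$L_n=\sup_{P\in\Delta_v}\mathbb E\|\hat P_n-P\|_2^2,\qquad C=\sum_uP_U(u)\log|\mathcal Y_u|.$$

We consider $\lim_{n\to\infty}n\inf L_n$, where the infimum is over one of three classes of schemes. The limit is denoted by

- $M_m(v,\epsilon)$ for schemes with $|\mathcal Y_u|\le m$ for all $u$;
- $M(v,\epsilon;c)$ for schemes with $C\le c$;
- $M_\infty(v,\epsilon)$ for all schemes.

The last quantity is the **optimal PUT**. The limits exist by Lemma 2 below.

## III. Preliminaries

### A. Win-lose games

A win-lose game is a zero-sum game with a binary payoff matrix $A$. Its value is $\max_w\min_x(Aw)_x$, where $w$ ranges over probability vectors. If probability vectors $w,\nu$ satisfy $Aw=\pi\mathbf 1$ and $A^\top\nu=\pi\mathbf 1$, then the value is $\pi$.

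**Definition 1.** $V_m$ is the set of numbers in $(0,1)$ that are values of binary matrices with at most $m$ columns.

**Lemma 1.** *For each $\pi\in V_m$, there are a nonsingular binary matrix $B$ of order at most $m$ and probability vectors $w,\nu$ with $Bw=B^\top\nu=\pi\mathbf 1$. With $\bar B=\mathbf 1\mathbf 1^\top-B$, we have*
$$\frac{1-\pi}{\pi}=\frac{|\det\bar B|}{|\det B|},\qquad \pi\ge\frac1m. \tag{2}$$
*Moreover, $D\nu$ is an integer vector for $D=|\det B|+|\det\bar B|\le 2m^{m/2}$.*

*Proof.* The first sentence is the Shapley–Snow theorem [15], which provides such a square submatrix in every matrix game of nonzero value. Since $\mathbf 1^\top B^{-1}\mathbf 1=1/\pi$, we have $\det(B-\mathbf 1\mathbf 1^\top)=(1-1/\pi)\det B$. This gives the ratio in (2) and $D=|\det B|/\pi$. Hence $D\nu=|\det B|\,(B^\top)^{-1}\mathbf 1$ is integral. No column of $B$ is zero, so $\pi\ge\max_yw_y\ge1/m$. The bound on $D$ is Hadamard's inequality. ∎

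In particular, $V_m$ is finite, and $m\times m$ matrices suffice in Definition 1.

### B. Estimation loss of a mechanism

For a channel $Q$ and $\nu\in\Delta_v$, define
$$G_\nu(Q)=\sum_y\frac{\operatorname{Var}_{X\sim\nu}Q(y|X)}{\mathbb E_{X\sim\nu}Q(y|X)},$$
where zero columns contribute zero. We write $G$ when $\nu$ is uniform.

Let $\mathcal Q_{v,m}$ be the polytope of $\epsilon$-LDP stochastic $v\times m$ matrices. The function $G_\nu(Q)$ is convex in $Q$, because each term is a squared seminorm divided by a linear form. It is continuous on $\Delta_v\times\mathcal Q_{v,m}$, because the $y$-th term is at most $(\gamma-1)^2\min_xQ(y|x)$. Put $G_m(v)=\max_{Q\in\mathcal Q_{v,m}}G(Q)$.

For a bounded nondecreasing sequence $(a_m)_{m\ge1}$, let $\operatorname{env}[a_m](c)$ be the supremum of $\mathbb E\,a_{\mathsf m}$ over finitely supported random positive integers $\mathsf m$ with $\mathbb E\log\mathsf m\le c$. This is the upper concave envelope of the points $(\log m,a_m)$.

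The next lemma follows the Fisher information approach of [4], [11], and [16].

**Lemma 2.** *For $m\ge2$ and $c>0$,*
$$M_m=\frac{(v-1)^2}{v\,G_m(v)},\qquad M(v,\epsilon;c)=\frac{(v-1)^2}{v\operatorname{env}[G_m(v)](c)},\qquad M_\infty=\frac{(v-1)^2}{v\sup_mG_m(v)}.$$

*Proof.* Fix a mechanism, and put $\bar G=\sum_uP_U(u)G(Q_u)$. Let $W$ be the channel from $X$ to $Z=(U,Y)$. Put $\mu_z=\frac1v\sum_xW(z|x)$ and $r_z=W(z|\cdot)/\mu_z-\mathbf 1$. Then
$$r_z\perp\mathbf 1,\qquad \sum_z\mu_zr_z=0,\qquad \sum_z\mu_z\|r_z\|^2=v\bar G.$$

For the converse, take a smooth prior on the ball of radius $\eta/v$ about $\mathbf 1/v$ in $\Delta_v$, where $0<\eta<1$. By scaling a fixed prior, we may take its Fisher information to have trace $K_v/\eta^2$, with $K_v$ depending only on $v$. On this ball, $\Pr(Z=z)\ge(1-\eta)\mu_z$. So the Fisher information of $Z$, in orthonormal coordinates, has trace at most $v\bar G/(1-\eta)$.

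The van Trees inequality [17] bounds the Bayes risk below by the squared dimension divided by the expected trace of the total information. Thus
$$L_n\ge\frac{(v-1)^2}{nv\bar G/(1-\eta)+K_v/\eta^2}.$$
Taking $\eta=n^{-1/3}$ proves the three lower bounds.

For achievability, assume $\bar G>0$. Add an independent uniform permutation $\sigma$ of $[1:v]$ to the shared randomness, and apply $Q_u$ to $\sigma(X)$. This changes neither $\bar G$ nor the output sizes. By symmetry,
$$\sum_z\mu_zr_zr_z^\top=\frac{v\bar G}{v-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}v\Big),\qquad \mathbb E\big[\|r_Z\|^2\,\big|\,X=x\big]=v\bar G.$$
The $x$-th column of this matrix is $\mathbb E[r_Z|X=x]$. Therefore
$$\hat P_n=\frac{\mathbf 1}v+\frac{v-1}{nv\bar G}\sum_{i=1}^nr_{Z_i} \tag{3}$$
is unbiased, and its mean squared error is $\frac1n\big(\frac{(v-1)^2}{v\bar G}-\|P-\mathbf 1/v\|^2\big)$. ∎

**Remark 1.** For unbiased estimators, the Cramér–Rao bound at $P=\mathbf 1/v$ gives $nL_n\ge(v-1)^2/(v\bar G)$ for every $n$. So exact optimality has the same meaning here as in [10]. It holds asymptotically among all schemes, and for every $n$ among unbiased schemes.

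### C. LDP channels

Let $Q$ be an $\epsilon$-LDP channel with $j$ nonzero columns, and discard its zero columns. Put $\ell_y=\min_xQ(y|x)>0$ and write $Q(y|x)=\ell_ys(A_{xy})$ with $A_{xy}\in[0,1]$. Normalize $\ell$ to a probability vector $w$. Since the rows of $Q$ sum to one, there is a number $\pi$ such that
$$Q(y|x)=\frac{w_y\,s(A_{xy})}{s(\pi)},\qquad Aw=\pi\mathbf 1. \tag{4}$$
Conversely, (4) defines an $\epsilon$-LDP channel whenever $A\in[0,1]^{v\times j}$ and $w\in\Delta_j$ satisfy $Aw=\pi\mathbf 1$.

For $\nu\in\Delta_v$, put $t_y=\sum_x\nu_xA_{xy}$ and $e_y=\sum_x\nu_xA_{xy}(1-A_{xy})$. Column $y$ of $A$ has variance $t_y(1-t_y)-e_y$, so
$$G_\nu(Q)=\frac1{s(\pi)}\sum_yw_y\Big[\phi(t_y)-\frac{(\gamma-1)^2e_y}{s(t_y)}\Big],\qquad \sum_yw_yt_y=\pi. \tag{5}$$

We need two properties of extreme points, of the kind established in [14].

**Lemma 3.** *Let $Q$ be an extreme point of $\mathcal Q_{v,m}$ with $j\ge2$ nonzero columns.*

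1. *Each row of $A$ has at most one entry in $(0,1)$.*
2. *$A$ has $j$ linearly independent binary rows. They affinely span the hyperplane $\{a\in\mathbb R^j:\langle w,a\rangle=\pi\}$, and $\pi\ge1/m$.*

*Proof.* If a row had two entries in $(0,1)$, a small mass could be moved between the corresponding entries of $Q$ in either direction. This proves the first claim.

Suppose that some $\zeta\ne0$ is orthogonal to $(s(A_{xy}))_y$ for every binary row $x$. Replace $Q(y|x)$ by $(\ell_y+\theta\zeta_y)s(A_{xy})$ wherever $A_{xy}\in\{0,1\}$. In each nonbinary row, adjust the one remaining entry to restore the row sum. For small $|\theta|$, the result lies in $\mathcal Q_{v,m}$ and depends affinely on $\theta$. It is not constant, because each column of $A$ contains a zero. This contradicts extremality.

Hence $j$ of these vectors are linearly independent, and the corresponding rows of $A$ are affinely independent. They lie in the hyperplane, so they affinely span it. Since $j\ge2$, one of them is nonzero. Thus $\pi>0$, and the rows are linearly independent. Finally, $\pi\ge\max_yw_y\ge1/m$ as in Lemma 1. ∎

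## IV. Weighted Resolutions

In [10], the shared randomness selects a resolution class, which is a family of blocks covering all points equally often. By (4), it is enough that the blocks cover all points with equal total weight. We first show on an example that this saves messages.

**Example 1.** Let $v=9$ and $0<\epsilon<\frac12\ln\frac52$, so that the optimal subset size is $k^*=4$. Every PUT-optimal resolution of a block design scheme costs at least $\log9$ bits [10]. Consider the blocks
$$\{1,2,3,4\},\quad\{5,6,7,8\},\quad\{5,6,7,9\},\quad\{1,2,8,9\},\quad\{3,4,8,9\},$$
with weights $(3,2,2,1,1)/9$. Every point is covered with total weight $4/9$. The scheme defined next therefore achieves the optimal PUT with $\log5$ bits.

**Definition 2.** A **weighted class** is a list of blocks $S_1,\dots,S_j\subset[1:v]$ with positive weights $w\in\Delta_j$ such that $\sum_yw_y\mathbf 1_{S_y}=\pi\mathbf 1$ for some $\pi$. Its **weighted resolution** is the following scheme. The shared randomness is a uniform permutation $\sigma$ of $[1:v]$. A client holding $x$ sends $y$ with probability $\gamma w_y/s(\pi)$ if $\sigma(x)\in S_y$, and $w_y/s(\pi)$ otherwise. The server uses the estimator (3).

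Up to normalization, weighted classes are the balanced collections of cooperative game theory [18]. They correspond to binary matrices $A$ in (4). By (5) and the proof of Lemma 2, a weighted resolution has $nL_n=(v-1)^2/(vG)$ for every $n$, where
$$G=\frac1{s(\pi)}\sum_yw_y\,\phi\Big(\frac{|S_y|}v\Big). \tag{6}$$

Suppose that all blocks have size $k$, where $0<k<v$. Then $\pi=k/v\in V_j$ and $G=\psi(k/v)$. Given $x$, the set $\sigma^{-1}(S_Y)$ equals a given $k$-set $T$ with probability proportional to $\gamma$ if $x\in T$, and to $1$ otherwise. This is the law of SS with subset size $k$, so we call the scheme a weighted resolution of that SS.

## V. The Optimal Trade-Off at Every Communication Cost

Put $\Gamma_1=0$. For $m\ge2$, define
$$\delta_m=\min_{\pi\in V_m}\Big|\epsilon-\ln\frac{1-\pi}\pi\Big|,\qquad 
\Gamma_m=\max_{\pi\in V_m}\psi(\pi)=\frac{\sinh^2(\epsilon/2)}{\cosh^2(\delta_m/2)},$$
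and let $\pi_m$ be a maximizer. Since $1/2\in V_m$, we have $\pi_m\le1/2$.

**Theorem 4.** *Let $\epsilon>0$ and $m\ge2$.*

1. *For every $v\ge2$,*
$$M_m(v,\epsilon)\ \ge\ \frac{(v-1)^2}{v\,\Gamma_m}=\frac{(v-1)^2}{v}\cdot\frac{\cosh^2(\delta_m/2)}{\sinh^2(\epsilon/2)}. \tag{7}$$
2. *There is a positive integer $D\le2m^{m/2}$, depending only on $m$ and $\epsilon$, such that (7) is an equality whenever $D$ divides $v$. It is then attained by a weighted resolution of the SS with subset size $\pi_mv$. For every $v$, the right side of (7) is at least $(1-\gamma^2m^3/v^2)M_m(v,\epsilon)$.*
3. *For every $v>4\gamma^3m^{m/2+2}$, a weighted resolution attains $M_m(v,\epsilon)$ exactly. That is, $G_m(v)$ is the maximum of (6) over weighted classes with at most $m$ blocks.*

**Remark 2.** For $m=2$ we have $\delta_2=\epsilon$, and (7) is the one-bit constant of [11] for even $v$. For $m\le e^\epsilon+1$, (2) shows that the identity matrix is an optimal game. The scheme is then a balanced form of local hashing [19].

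The result for the average cost follows by time sharing.

**Corollary 5.** *For all $\epsilon,c>0$ and $v\ge2$,*
$$M(v,\epsilon;c)\ge\frac{(v-1)^2}{v\operatorname{env}[\Gamma_m](c)}.$$
*For fixed $\epsilon$ and $c$, equality holds for all multiples $v$ of some integer, and the ratio of the two sides is $1+O(v^{-2})$ in general.*

*Proof.* The inequality follows from Lemma 2 and $G_m(v)\le\Gamma_m$. From any point $(\log m,\Gamma_m)$, the slopes to later points are nonnegative and tend to zero, so their maximum is attained. The envelope is therefore a polygon, and its value at $c$ is attained by mixing two values of $m$. Apply part 2 of Theorem 4 to each of them that exceeds one. ∎

### A. Converse and achievability

The converse rests on a bound that holds for every input distribution.

**Proposition 6.** *For all $v,m\ge2$, $\nu\in\Delta_v$, and $Q\in\mathcal Q_{v,m}$, we have $G_\nu(Q)\le\Gamma_m$.*

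*Proof.* Let $(\nu,Q)$ maximize $G_\nu(Q)$ over the compact set $\Delta_v\times\mathcal Q_{v,m}$. The maximum is positive.

Delete the inputs with $\nu_x=0$. The pair is still a maximizer on the smaller alphabet, since any pair there extends to $[1:v]$ by repeating a row with probability zero. We may thus assume that $\nu$ has full support. By convexity in $Q$, we may then assume that $Q$ is an extreme point. It has at least two nonzero columns, because $G_\nu(Q)>0$.

Write $Q$ as in (4). The vector $\pi\mathbf 1$ lies in the hyperplane of Lemma 3. So there is a vector $\nu^*$, supported on binary rows and possibly having negative entries, such that
$$\sum_x\nu_x^*=1,\qquad A^\top\nu^*=\pi\mathbf 1.$$
Since $\nu$ has full support, $(1-\theta)\nu+\theta\nu^*$ is a probability vector for small $\theta>0$. Using it in place of $\nu$ changes the quantities in (5) to
$$t_y'=(1-\theta)t_y+\theta\pi,\qquad e_y'=(1-\theta)e_y.$$

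By the strict concavity of $\phi$ and $\sum_yw_yt_y=\pi$,
$$\sum_yw_y\phi(t_y')\ge(1-\theta)\sum_yw_y\phi(t_y)+\theta\phi(\pi)\ge\sum_yw_y\phi(t_y),$$
and the last inequality is strict unless $t_y=\pi$ for all $y$. Also,
$$\frac{e_y'}{s(t_y')}=\frac{(1-\theta)e_y}{(1-\theta)s(t_y)+\theta s(\pi)}\le\frac{e_y}{s(t_y)},$$
with strict inequality unless $e_y=0$.

By (5), maximality forces $e_y=0$ and $t_y=\pi$ for all $y$. Hence $A$ is binary, $Aw=\pi\mathbf 1$, $A^\top\nu=\pi\mathbf 1$, and $G_\nu(Q)=\psi(\pi)>0$. It follows that $\pi\in V_m$, and so $G_\nu(Q)\le\Gamma_m$. ∎

*Proof of parts 1 and 2 of Theorem 4.* Part 1 follows from Proposition 6 and Lemma 2.

For part 2, apply Lemma 1 to $\pi=\pi_m$ to obtain $B,w,\nu,D$. Let $(n_i)$ be a rounding of $v\nu$, and let $A$ contain $n_i$ copies of the $i$-th row of $B$. Then $A$ has $v$ rows and $Aw=\pi\mathbf 1$. Its columns of positive weight form a weighted class with at most $m$ blocks.

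If $D$ divides $v$, then $n_i=v\nu_i$. All blocks then have size $\pi v$, and $G=\Gamma_m$.

In general, there are at most $m$ errors $n_i-v\nu_i$. They lie in $(-1,1)$ and sum to zero, so $\big||S_y|-\pi v\big|\le m/2$. Expand $\phi$ about $\pi$ in (6). The linear terms cancel, and (1) gives
$$G\ge\psi(\pi)-\frac{\gamma(\gamma-1)^2m^2}{4v^2s(\pi)}=\Gamma_m\Big(1-\frac{\gamma s(\pi)m^2}{4\pi(1-\pi)v^2}\Big).$$
The claim follows from $s(\pi)\le\gamma$ and $\pi(1-\pi)\ge1/(2m)$. ∎

### B. Exact optimality without divisibility

We now keep the input distribution uniform and change one row of the channel at a time.

*Proof of part 3 of Theorem 4.* Let $Q$ be an extreme point of $\mathcal Q_{v,m}$ that maximizes $G$, written as in (4). Since $G(Q)>0$, Lemma 3 applies. It suffices to show that $A$ is binary.

Let $\mu_y$ and $\beta_y$ be the mean and the mean square of column $y$ of $Q$, so that $G(Q)=\sum_y\beta_y/\mu_y-1$. For a row vector $q$, put
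$$\Lambda(q)=\sum_y\Big(\frac{q_y^2}{\mu_y}-\frac{\beta_yq_y}{\mu_y^2}\Big),\qquad 
\Pi(q)=\sum_y\frac{(q_y-\ell_y)(\gamma\ell_y-q_y)}{\mu_y}.$$
The function $\Lambda+\Pi$ is affine. The function $\Pi$ vanishes on the rows of $Q$ that correspond to binary rows of $A$.

Replace one row $q$ of $Q$ by a copy of another row $q'$. The result is in $\mathcal Q_{v,m}$. If $\mu_y'$ are its column means, the change in $G$ is exactly
$$\frac{\Lambda(q')-\Lambda(q)}v-\frac1{v^2}\sum_y\frac{(q_y'-q_y)^2\,(q_y'+q_y-\beta_y/\mu_y)}{\mu_y\mu_y'}.$$
The $y$-th summand is at most $2\gamma(\gamma-1)^2\ell_y$, and $\sum_y\ell_y\le1$. The change cannot be positive, so any two rows of $Q$ satisfy
$$|\Lambda(q')-\Lambda(q)|\le\frac{2\gamma(\gamma-1)^2}v. \tag{8}$$

Suppose that a row $a$ of $A$ has an entry $\theta\in(0,1)$ in column $y$. Let $q$ be the corresponding row of $Q$. Let $B$ be the matrix of independent binary rows from Lemma 3, and let $q^i$ be the corresponding rows of $Q$.

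The row $a$ is an affine combination of the rows of $B$. By Cramer's rule and Hadamard's inequality, its coefficients satisfy $|c_i|\le m^{m/2}/|\det B|$. We also have $q=\sum_ic_iq^i$, so (8) gives
$$\Pi(q)=\sum_ic_i\big(\Lambda(q^i)-\Lambda(q)\big)\le\frac{2\gamma(\gamma-1)^2m^{m/2+1}}{v|\det B|}. \tag{9}$$

On the other hand, $w=\pi B^{-1}\mathbf 1$, so $\pi$ and all the weights are integer multiples of $\pi/|\det B|$. The other entries of $a$ are binary, and $\langle w,a\rangle=\pi$. Hence $\theta w_y$ and $(1-\theta)w_y$ are positive integer multiples of $\pi/|\det B|$. This gives $\theta(1-\theta)w_y\ge1/(2m|\det B|)$. Using $\mu_y\le\gamma\ell_y$ and $\ell_y\ge w_y/\gamma$, we obtain
$$\Pi(q)=\frac{(\gamma-1)^2\ell_y^2\,\theta(1-\theta)}{\mu_y}\ge\frac{(\gamma-1)^2}{2\gamma^2m|\det B|}. \tag{10}$$
Together, (9) and (10) give $v\le4\gamma^3m^{m/2+2}$, a contradiction. ∎

### C. Small communication costs

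The odds $(1-\pi)/\pi\ge1$ with $\pi\in V_m$ are as follows.

| $m$ | odds |
|---|---|
| 2 | $1$ |
| 3 | $1,\ 2$ |
| 4 | $1,\ \frac32,\ 2,\ 3$ |
| 5 | $1,\ \frac54,\ \frac43,\ \frac32,\ \frac53,\ 2,\ \frac52,\ 3,\ 4$ |

The largest determinants of binary matrices of orders $2,3,4,5$ are $1,2,3,5$, so (2) excludes all other odds. For the reverse inclusion, replacing $B$ by $\bar B$ inverts the odds, and replacing $B$ by the direct sum $B\oplus(1)$ increases them by one. Starting from the $2\times2$ identity matrix, these operations produce every entry except $\frac54$, which comes from Example 1.

For $m=4$, the integer $D$ of Lemma 1 is at most 6. The optimal trade-off with **two bits** is therefore
$$M_4(v,\epsilon)=\frac{(v-1)^2}{v}\min_{\rho\in\{1,\,3/2,\,2,\,3\}}\frac{(e^\epsilon+\rho)^2}{\rho\,(e^\epsilon-1)^2}$$
for every $\epsilon>0$ and every $v$ divisible by 60.

## VI. Reaching the Optimal PUT

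### A. The end of the curve

Let $G^*=\max_k\psi(k/v)$, and let $K_{opt}$ be the set of maximizing integers $k$. By (1), each $k\in K_{opt}$ satisfies $1\le k\le v/2$ and is the floor or ceiling of $v/(\gamma+1)$. For fixed $\epsilon$, it follows that $G^*=\sinh^2(\epsilon/2)-O(v^{-2})$.

The bound in the next proposition is due to Ye and Barg [4]. We also need its equality case; compare [6].

**Proposition 7.** *Every $\epsilon$-LDP channel satisfies $G(Q)\le G^*$, with equality if and only if it comes from a weighted class with all block sizes in $K_{opt}$. If $\kappa$ is the least number of blocks in such a class, then $M(v,\epsilon;c)=M_\infty(v,\epsilon)$ if and only if $c\ge\log\kappa$.*

*Proof.* For $a\in[0,1]^v$, let $\bar a$ and $\operatorname{sd}(a)$ be the mean and standard deviation of its entries. By (4), $G(Q)$ is an average, with positive weights, of $(\gamma-1)^2\operatorname{sd}(a)^2/s(\bar a)^2$ over the columns $a$ of $A$.

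The function $(\gamma-1)\operatorname{sd}(a)-\sqrt{G^*}\,s(\bar a)$ is convex and is nonpositive at the vertices of the cube. So it is nonpositive everywhere, which proves the bound.

Suppose that it vanishes at a convex combination of vertices with positive coefficients. Then it vanishes at each of these vertices, so they are nonconstant. By equality in the triangle inequality, their centered versions are positive multiples of one another. The vertices therefore coincide, and the equality case follows.

Finally, if $\mathbb E\log\mathsf m\le c<\log\kappa$, then $\mathsf m<\kappa$ with probability at least $1-c/\log\kappa$. Since $G_{\kappa-1}(v)<G^*=G_\kappa(v)$, Lemma 2 gives the last claim. ∎

For instance, the cost $\log5$ in Example 1 is the minimum over all schemes, because $4/9\notin V_4$.

### B. Speed of convergence

To evaluate Theorem 4 for large $m$, we need a supply of game values. It comes from the following auxiliary construction, which is proved in the appendix.

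**Lemma 8.** *There is a function $f(N)=(2+o(1))\log N/\log\log N$ with the following property. If $2\le 2k\le v\le N$, then $[1:v]$ has a weighted class with at most $v/k+f(N)$ blocks, all of size $k$. In particular, $k/v\in V_m$ for all $m\ge v/k+f(N)$.*

**Corollary 9.** *Fix $\epsilon>0$.*

1. *As $v\to\infty$, the two sides of (7) have ratio $1+O(v^{-2}\log^3v)$, uniformly in $m\ge2$. A weighted resolution attains $M_m$ exactly for every $m$ with $\log m$ outside an interval of length $o(1)$. Thus, for large $v$, it does so for every positive integer number of bits with at most one exception.*
2. *For every $m\ge2$, $\lim_{v\to\infty}M_m/M_\infty=1+\sinh^2(\delta_m/2)$. If $e^\epsilon$ has irrationality exponent 2, then, as $m\to\infty$,*
$$\sinh^2(\delta_m/2)=m^{-(2+o(1))m}.$$
*This holds for almost every $\epsilon$, and in particular for $\epsilon=1$.*

*Proof.* Put $m_0=2\log v/\log\log v$, fix $\eta\in(0,1/2)$, and let $v$ be large. Part 3 of Theorem 4 applies when $m\le(1-\eta)m_0$. When $m\ge(1+\eta)m_0$, Lemma 8 gives a weighted resolution with $G=G^*$. Since $\eta$ is arbitrary, the exactness claim follows. For the ratio, use part 2 of Theorem 4 when $m\le2m_0$. For larger $m$, use $G_m(v)=G^*$ and $\Gamma_m\le\sinh^2(\epsilon/2)$.

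The limit in part 2 follows from Theorem 4 and $G^*\to\sinh^2(\epsilon/2)$. Suppose that $\gamma$ has irrationality exponent 2. By (2), the odds of each $\pi\in V_m$ have denominator at most $m^{m/2}$. Hence $\delta_m\ge m^{-(1+o(1))m}$.

For the other direction, put $N=m^{(1/2-\eta)m}$. Let $a/b$ be the last continued fraction convergent of $\gamma$ with $b\le N/(1+2\gamma)$, and let $b'$ be the next denominator. The assumption on $\gamma$ gives $b'\le b^{1+o(1)}$, so
$$|\gamma-a/b|\le\frac1{bb'}\le N^{-2+o(1)}.$$
For large $m$, we have $1\le a/b\le2\gamma$ and $1+2\gamma+f(N)\le m$. Lemma 8 then gives $b/(a+b)\in V_m$. Thus $\delta_m\le m^{-(1-2\eta-o(1))m}$, and we let $\eta\to0$. ∎

### C. Variable-length messages

The cost in [10] assumes uncoded messages, since the law of a message depends on the unknown $P$. In a weighted resolution of SS, however, averaging over $\sigma$ gives $\Pr(Y=y|X=x)=w_y$ for every $x$. A single prefix code therefore suits all inputs. Coding a message also leaves $\epsilon$ unchanged, whereas the general variable-length simulation method of [20] increases the privacy parameter.

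**Theorem 10.** *For any $v$ and $\epsilon$, let $k=\max K_{opt}$. There is a weighted resolution of the optimal SS with a prefix code whose expected length is, for every input, at most*
$$\log(v/k)+6\le\log(e^\epsilon+1)+7.$$
*Conversely, any mechanism that achieves the optimal PUT has expected length at least $\log(v/k)$ under the uniform input, even if its prefix code depends on $u$.*

The proof uses a class whose weights decrease geometrically.

**Lemma 11.** *Let $\eta>0$, and let $g\in[\eta,1-\eta]^v$ have integer sum $k$. Suppose that $bg$ is integral for a positive integer $b$, and put $t=\lceil2/\eta\rceil$. Then there are $J\le\log b$ and $k$-sets $S_{j,i}$ such that*
$$g=\sum_{j=0}^J\frac{2^j}b\sum_{i=1}^{t_j}\mathbf 1_{S_{j,i}},\qquad \sum_{j=0}^J2^jt_j=b,$$
*where $t_j\in\{t,t+1\}$ for $j<J$, and $1\le t_J\le t+1$.*

*Proof.* Put $b_0=b$, and put $b_{j+1}=\lfloor(b_j-t)/2\rfloor$ as long as $b_j\ge t+2$. This stops at some $J\le\log b$ with $1\le b_J\le t+1$. Set $b_{J+1}=0$ and $t_j=b_j-2b_{j+1}$.

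Let $N_j$ be a rounding of $b_jg$, and put $d_j=N_j-2N_{j+1}$. Then $bg=\sum_j2^jd_j$, and $d_j$ has sum $kt_j$. For $j<J$, each entry of $d_j$ is an integer at distance less than 3 from a number in $[2,t_j-2]$. It therefore lies in $[0,t_j]$. The entries of $d_J=N_J$ lie in $[0,t_J]$ as well.

List each point $x$ consecutively $d_j(x)$ times, and deal the list cyclically to $t_j$ sets, as in systematic sampling. Each set receives $k$ distinct points, and the indicator vectors sum to $d_j$. ∎

*Proof of Theorem 10.* Apply Lemma 11 with $g=(k/v)\mathbf 1$, $\eta=k/v$, and $b=v$. The message $(j,i)$ has probability $2^j/v$. Encode $J-j$ in unary with $J-j+1$ bits, and encode $i$ with $\lceil\log(t+1)\rceil$ bits.

We have $v\ge2^J+t(2^J-1)\ge(t+1)(2^J-1)$. Thus, for $1\le l\le J$,
$$\Pr(J-j\ge l)\le\frac{(t+1)(2^{J-l+1}-1)}v\le2^{1-l}.$$
So the unary part has expected length at most 3. Since $t+1\le3v/k$, the total is at most $\log(v/k)+6$. The second bound follows from $k\ge\max\{1,\lfloor v/(\gamma+1)\rfloor\}\ge v/(2\gamma+2)$.

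For the converse, the proof of Lemma 2 and Proposition 7 show that each $Q_u$ comes from a weighted class with nonempty blocks of size at most $k$. Hence $w_y\le\pi\le k/v$. Under the uniform input, message $y$ has probability $w_ys(|S_y|/v)/s(\pi)$. This is at most $k/v$, because $\pi/s(\pi)$ increases with $\pi$. The entropy of the message given $u$ is therefore at least $\log(v/k)$. ∎

## VII. Conclusion

We expressed the optimal trade-off between privacy, utility, and communication through the values of win-lose games, and achieved it with weighted resolutions. This answers the question of [10] at every privacy level and every communication cost. The closed form is exact under a divisibility condition on $v$, and is otherwise accurate to a factor $1+O(v^{-2})$. We also found the speed at which the curve approaches the optimal PUT, and showed that prefix coding reaches it with a bounded expected length.

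Two questions remain. We proved that weighted resolutions are exactly optimal for every sufficiently large $v$, but we do not know whether this holds for all $(v,m,\epsilon)$. Also, our schemes share a full random permutation, and we have not tried to minimize the amount of shared randomness.

## Appendix: Proof of Lemma 8

The first step adapts the chains of subsets used by Håstad [21] and by Alon and Vu [22] to build systems with small coefficients and very large solutions. Such matrices were applied to win-lose games in [23]. Appending logarithmically many binary equations to prescribe an integer, as we do in the second step, also appears in [24].

Call an integer vector $\xi$ *good* if its entries have greatest common divisor one and the lattice of integer vectors orthogonal to $\xi$ has a basis of binary vectors.

**Lemma 12.** *For $r=2^d$ with $d\ge3$, there is a good $\xi\in\mathbb Z^r$ with $H:=\|\xi\|_\infty\ge r^{r/2}8^{-r}$.*

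*Proof.* View vectors as functions of $z\in\{0,1\}^d$. The monomials $z^\alpha=\prod_{h\in\alpha}z_h$ form a basis of $\mathbb Z^r$.

List the sets of size at least two as $\alpha_1,\dots,\alpha_l$, in increasing order of $\sum_{h\in\alpha}2^h$. A set then precedes its proper supersets. Consecutive sets intersect: they share their largest element, except when $[1:h]$ is followed by $\{1,h+1\}$.

For $i<l$, pick $\tau\in\alpha_i\cap\alpha_{i+1}$ and a sign $\omega_i$, and define
$$\chi_i=(1-z_\tau)\prod_{h\in\alpha_i\setminus\{\tau\}}(1-2z_h),\qquad E_i=z^{\alpha_{i+1}}+\frac{1-z_\tau-\omega_i\chi_i}2.$$
The two terms of $E_i$ are binary and have disjoint supports, so $E_i$ is binary. The second term is an integer combination of monomials $z^\beta$ with $\beta\subseteq\alpha_i$. By triangularity, $1,z_1,\dots,z_d,z^{\alpha_1},E_1,\dots,E_{l-1}$ is a basis of $\mathbb Z^r$. The dual basis vector $\xi$ corresponding to $z^{\alpha_1}$ is therefore good.

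Put $\rho_i=\langle\xi,z^{\alpha_i}\rangle$. Then $\rho_1=1$, and $\langle\xi,E_i\rangle=0$ reads
$$\rho_{i+1}=\omega_i\big(\pm2^{|\alpha_i|-2}\rho_i+R_i\big).$$
Here the sign $\pm$ is fixed, $R_1=0$, and $R_i$ is a fixed linear combination of $\rho_1,\dots,\rho_{i-1}$. The sign $\omega_{i-1}$ controls the sign of $\rho_i$ and does not affect $R_i$. Choosing the signs in order, we obtain $|\rho_{i+1}|\ge2^{|\alpha_i|-2}|\rho_i|$ for all $i$.

Since $\alpha_l=[1:d]$, the number $\rho_l$ is an entry of $\xi$. Finally,
$$\log|\rho_l|\ge\sum_{i<l}(|\alpha_i|-2)\ge rd/2-2r-d\ge rd/2-3r.\qquad∎$$

Call a vector with entries $\pm1$ *balanced* if its sum is zero.

**Lemma 13.** *Let $r$ be a large power of two, let $H$ be as in Lemma 12, and let $\mathcal A$ be a set of even size. Suppose that $t\in\mathbb Z^{\mathcal A}$ has sum zero, takes at most 16 nonzero values, and satisfies $\|t\|_\infty\le2H$ and $|\operatorname{supp}t|\le2^{-5r}|\mathcal A|$. Then $t$ is a linear combination of $r+O(\log r)$ balanced vectors, with coefficients of total absolute value at most $r^3H$.*

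*Proof.* We first extend $\xi$ so that it contains the values of $t$ up to sign. If a vector $\zeta$ is good and $a$ is binary, then $(\zeta,-\langle a,\zeta\rangle)$ is good, as one sees by adding $(a,1)$ to the basis.

We may assume that $\xi_1=H$. Given an integer $T\in[1,2H]$, choose $p\in\mathbb Z^r$ with $\langle p,\xi\rangle=T$. The vector $p-(T/H)\mathbf 1_{\{1\}}$ is a real combination of the binary basis. After subtracting the integer parts of its coefficients, we may assume that the entries of $p$ lie in $[0,r+1]$.

Write $p=\sum_h2^ha_h$ with $O(\log r)$ binary vectors $a_h$. From an entry $u$, we can append $-u$ twice and then append $2u-\langle a_h,\xi\rangle$. Starting from an appended zero, Horner's rule produces the entry $-T$ in $O(\log r)$ steps. All new entries have absolute value at most $r(r+1)H$.

Do this for each nonzero value $T$ of $|t_x|$. We obtain a good $\xi'\in\mathbb Z^{r'}$ with $r'=r+O(\log r)$ and $\|\xi'\|_1\le r^3H$.

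Next, we assign a binary vector $a_x$ and a sign $\omega_x$ to each $x\in\mathcal A$. For $x\in\operatorname{supp}t$, choose a standard unit vector $a_x$ and a sign with $\omega_x\langle a_x,\xi'\rangle=t_x$. The sum of these vectors $\omega_xa_x$ is orthogonal to $\xi'$. So it equals $-\sum_i\lambda_iE_i$, where the $\lambda_i$ are integers and $(E_i)$ now denotes the binary basis for $\xi'$.

This basis spans a parallelepiped of volume $\|\xi'\|_2\ge H$. By Cramer's rule and Hadamard's inequality, for large $r$,
$$|\lambda_i|\le|\operatorname{supp}t|\cdot\frac{(r')^{r'/2}}H\le2^{4r}|\operatorname{supp}t|.$$
For each $i$, give $|\lambda_i|$ unused points the vector $E_i$ and the sign of $\lambda_i$. At most half of $\mathcal A$ has now been used. Give the remaining points the zero vector, with signs chosen so that $\sum_x\omega_x=0$.

Now $\sum_x\omega_xa_x=0$, and $\omega_x\langle a_x,\xi'\rangle=t_x$ for every $x$. Hence the vectors $\sigma^0=(\omega_x)_x$ and $\sigma^h=(\omega_x(1-2a_{x,h}))_x$, for $h\in[1:r']$, are balanced. They satisfy $t=\frac12\sum_h\xi_h'(\sigma^0-\sigma^h)$. ∎

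*Proof of Lemma 8.* A weighted class of $k$-sets on $v-k$ points extends to $v$ points: add the new points as one block of weight $k/v$, and multiply the other weights by $1-k/v$. At a cost of at most $v/k$ blocks, we may therefore assume that $2k\le v\le3k$. The $v$ cyclic shifts of a $k$-set handle bounded $v$. It remains to use $(2+o(1))\log v/\log\log v$ blocks for large $v$.

Let $r$ be a power of two within a factor two of $\log v/(\log\log v)^2$, and put $b=2^{6r}$. Choose $\mathcal R\subset\mathcal A\subset[1:v]$ with $|\mathcal A|=2k$ and $|\mathcal R|=\lfloor2^{-5r}|\mathcal A|\rfloor\ge2^{-5r}v/2$. Put
$$h^*=\frac{4k}{3v}\mathbf 1-\frac16\mathbf 1_{\mathcal A}.$$
This vector has sum $k$ and takes at most two values, which lie in $[5/18,2/3]$. Also, $6vh^*$ is integral.

*Step 1: matching $h^*$ outside $\mathcal R$.* For $u\in[0,1)$, let $h^u=\lfloor bh^*+u\mathbf 1\rfloor/b$ outside $\mathcal R$. On $\mathcal R$, take the nonincreasing sequence of multiples of $1/b$, any two differing by at most $1/b$, that makes the total sum $k$. Then
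$$\|h^u-h^*\|_\infty\le\frac v{b|\mathcal R|}+\frac1b\le3\cdot2^{-r},$$
so the entries of $h^u$ lie in $[1/4,3/4]$.

As a function of $u$, the vector $h^u$ is constant on each of at most three intervals, whose endpoints are multiples of $1/(6v)$. By Lemma 11, $h=\int_0^1h^u\,du$ is a convex combination of $O(r)$ indicator vectors of $k$-sets. It agrees with $h^*$ outside $\mathcal R$ and takes at most four values on $\mathcal R$.

Put $y=6(h^*-h)$. This vector is supported on $\mathcal R$, has sum zero, and takes at most four nonzero values. Moreover, $vb\,y$ is integral, $\|y\|_\infty\le18\cdot2^{-r}$, and
$$\frac kv\mathbf 1=\frac34h+\frac14\cdot\frac{\mathbf 1_{\mathcal A}+y}2. \tag{11}$$

*Step 2: representing $y$.* Let $J=\lceil\log(vb)/\log H\rceil$, and let $T$ be a multiple of $vb$ in $[2r^3H^J,3r^3H^J]$. For $0\le j<J$, let $N_j$ be a rounding of $Ty/H^j$, and put $N_J=0$. Note that $N_0=Ty$, and that $\|Ty/H^J\|_\infty<1$ for large $r$.

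The vectors $t_j=N_j-HN_{j+1}$ satisfy $Ty=\sum_{j<J}H^jt_j$. Each has sum zero, is supported on $\mathcal R$, and has entries of absolute value at most $H+1$. Each takes at most four values on every level set of $y$, and hence at most 16 nonzero values.

By Lemma 13, $y$ is a linear combination of $J(r+O(\log r))$ balanced vectors on $\mathcal A$. The coefficients have total absolute value at most $r^3H\sum_{j<J}H^j/T\le1$. Negate vectors to make the coefficients nonnegative, and split any remaining weight equally between one balanced vector and its negative. This makes $y$ a convex combination of balanced vectors.

For a balanced vector $\sigma$ on $\mathcal A$, the vector $(\mathbf 1_{\mathcal A}+\sigma)/2$ is the indicator of a $k$-set. Hence (11) gives a weighted class of $k$-sets with at most $J(r+O(\log r))+O(r)$ blocks. Since $\log H\ge\frac r2(\log r-6)$, this number is at most $(2+o(1))\log v/\log\log v$. ∎
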